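# A Sharp Conditioning Threshold for Descent Directions in Bilevel Traffic Management

Claude

*Autonomous unpublished manuscript*

The descent algorithm of Patriksson and Rockafellar (2002) for traffic management with unrestricted link tolls requires, in every iteration, the global solution of a nonconvex direction-finding problem. That problem contains a positive definite scaling matrix, which the user is free to choose. For the fixed-demand, link-flow model, we determine its complexity as a function of a fixed bound $\kappa$ on the condition number of the matrix.

If $\kappa>3+2\sqrt2$, then three Euclidean projections produce an admissible matrix together with an exact global solution. If $\kappa<3+2\sqrt2$, then no polynomial algorithm does so unless P = NP, however it chooses the matrix. We also find the approximation threshold for every such $\kappa$. When the matrix is prescribed instead of chosen, the best polynomial-time ratio is exactly $1+\kappa$, unless P = NP. The lower bounds hold for acyclic networks with one origin-destination pair, separable affine travel costs, and a strongly convex quadratic objective.

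## 1. Introduction

A traffic manager who adjusts tolls must anticipate how travellers will change their routes. The response is nonsmooth wherever an unused route is as cheap as the used ones. At such a point each tied route may either receive flow or become more expensive, but not both. The search for a good improving direction therefore involves a combinatorial choice.

Patriksson and Rockafellar (2002), henceforth PR, use a Minty parameterization to turn the manager's problem into the minimization of a locally Lipschitz function, and apply the method of Pang et al. (1991) to it. Each iteration minimizes a directional derivative plus a quadratic form $d^{\mathrm T}Bd$. PR propose to enumerate the complementarity cases in this subproblem. They also observe that ease of computation and quality of direction suggest different choices of $B$, and leave the choice open. Their convergence analysis asks only that the eigenvalues of $B$ stay in a fixed interval $[m,M]\subset(0,\infty)$.

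We ask whether some choice of $B$ makes the enumeration avoidable. The answer depends on $\kappa=M/m$. Put

$$\kappa^*:=3+2\sqrt2\approx5.83,\qquad \Gamma(\kappa):=\frac{(\kappa+\kappa^*)^2}{4\kappa\kappa^*}\quad(1\le\kappa\le\kappa^*).$$

The function $\Gamma$ decreases from $2$ to $1$. For the link-flow model and fixed rational $\kappa$, Theorem 6 establishes the following, with the negative statements conditional on P $\ne$ NP.

- Some admissible $B$ and an exact solution for it can be found in polynomial time if and only if $\kappa>\kappa^*$.
- For $\kappa<\kappa^*$, the approximation threshold under the best choice of $B$ is $\Gamma(\kappa)$.
- If $B$ is supplied as part of the input, the threshold is $1+\kappa$.
- Diagonal matrices do not permit exact solution in polynomial time for any fixed $\kappa$.

Thus the identity matrix makes the subproblem NP-hard, while a suitable rank-one correction of it reduces the subproblem to a projection. Section 2 states the problem, §3 constructs the correction, and §4 builds the hard networks. Section 5 combines the two sides and discusses earlier work.

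## 2. The Direction-Finding Problem

### 2.1. The Model and Its Minty Parameterization

Let $F\subset\Re^{|\mathcal A|}$ be the polyhedron of link flows that meet fixed origin-destination (OD) demands in a network with link set $\mathcal A$, in the link-node representation. The manager chooses design variables $\rho$ in a polyhedron $P$ and unrestricted link tolls $\beta$, in order to

$$\text{minimize }\ \varphi(\rho,\beta,f)\quad\text{subject to }\ \rho\in P,\quad -t(\rho,f)-\beta\in N_F(f).$$

Here $N_F$ is the normal cone mapping, and $\varphi$ and the travel cost $t$ are continuously differentiable. The substitution

$$f=\operatorname{Proj}_F(\hat f),\qquad \beta=f-\hat f-t(\rho,f)$$

removes the equilibrium constraint and leaves an objective $\Phi(\rho,\hat f)$.

Fix an iteration point. Let $K:=T_F(f)\cap(\hat f-f)^\perp$ be the critical cone and $K^\circ$ its polar. By Moreau's decomposition, every vector $d$ has a unique representation

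$$d=z+w,\qquad z\in K,\quad w\in K^\circ,\quad z\cdot w=0,\tag{1}$$

where $z$ and $w$ are the projections of $d$ onto the two cones. In particular $|z-w|=|d|$, with $|\cdot|$ the Euclidean norm. The directional derivative of $\operatorname{Proj}_F$ is $\operatorname{Proj}_K$ (PR, equation (15)). Hence

$$\Phi'(\rho,\hat f;0,d)=-\gamma(d),\qquad \gamma(d):=p\cdot z+q\cdot w,$$

where

$$q:=\nabla_\beta\varphi,\qquad p:=(\nabla_ft)^{\mathrm T}\nabla_\beta\varphi-\nabla_f\varphi.\tag{2}$$

### 2.2. The Subproblem

As in PR, the scaling matrix is block-diagonal with respect to $(\rho,\hat f)$. The part of the subproblem in $\rho$ is then a convex quadratic program. Writing $\|d\|_B^2:=d^{\mathrm T}Bd$, the other part is to

$$\text{maximize }\ Q_B(d):=2\gamma(d)-\|d\|_B^2\quad\text{over } d\in\Re^{|\mathcal A|}.\tag{DF}$$

This is problem (20) of PR, with $\delta\hat f=d/2$ and the objective multiplied by $-4$. Since $\gamma$ is positively homogeneous, the optimal value is

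$$\operatorname{opt}(B)=\max_{d\ne0}\ \gamma(d)_+^2/\|d\|_B^2,\tag{3}$$

where $a_+:=\max\{a,0\}$. We say that $d$ has *ratio* $r$ if $rQ_B(d)\ge\operatorname{opt}(B)$. We call $B$ *$\kappa$-admissible* if it is symmetric and positive definite with condition number at most $\kappa$.

An instance consists of a network, rational demands, and rational vectors $\hat f,p,q$. The set $F$ is a linear image of a polyhedron of commodity flows of polynomial size. Consequently $K$, and by Farkas' lemma $K^\circ$, have lifted descriptions of polynomial size. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1980), so this holds for such programs over $F$, $K$, and $K^\circ$.

### 2.3. Pure Directions

We call a direction *pure* if it lies in $K\cup K^\circ$. The function $\gamma$ is linear on each of these cones, so the best pure direction is found by two convex quadratic programs.

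**Proposition 1 (Quality of Pure Directions).** *If $B$ is $\kappa$-admissible, then the best pure direction has ratio $1+\kappa$.*

**Proof.** Let $\nu$ be its value, and decompose any $d$ as in (1). By homogeneity, $p\cdot z\le\sqrt\nu\,\|z\|_B$ and $q\cdot w\le\sqrt\nu\,\|w\|_B$. Therefore

$$\gamma(d)_+^2\le2\nu\left(\|z\|_B^2+\|w\|_B^2\right)=\nu\left(\|d\|_B^2+\|z-w\|_B^2\right)\le\nu(1+\kappa)\|d\|_B^2,$$

where the last step uses $|z-w|=|d|$. Now apply (3). □

Let $\hat p:=\operatorname{Proj}_K(p)$ and $\hat q:=\operatorname{Proj}_{K^\circ}(q)$. We shall use the relations

$$p\cdot z\le\hat p\cdot z\ \ (z\in K),\qquad q\cdot w\le\hat q\cdot w\ \ (w\in K^\circ),\qquad p\cdot\hat p=|\hat p|^2,\qquad \hat p\cdot\hat q\le0.\tag{4}$$

If $\hat p=\hat q=0$, then $d=0$ solves (DF) for every $B$. Otherwise one of $\hat p,\hat q$ is a descent direction.

## 3. A Rank-One Scaling

### 3.1. The Procedure

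The procedure in Table 1 makes one direction cheap. This direction is tilted toward $\hat p$ and away from $\hat q$, so as to discourage any component in $K^\circ$. Throughout, $\sigma:=1+\sqrt2$, so that $\kappa^*=\sigma^2=2\sigma+1$.

**Table 1. Joint Selection of a Matrix and a Direction**

The parameters are rational numbers $\kappa\ge1$ and $\bar C\in(\sigma,5/2]$.

0. (*Initialization*): Compute $\hat p$ and $\hat q$. If both vanish, return $(I,0)$. Interchange $(K,p)$ and $(K^\circ,q)$ if necessary, so that $|\hat p|\ge|\hat q|$. If $\kappa=1$, return $(I,\hat p)$.
1. (*Cheap direction*): Let $\tau\in[0,1]$ solve $|\hat q-\tau\hat p|=|\hat p|$. By bisection, find a rational $\lambda$ with $C:=\lambda-\tau\in[\sigma,\bar C]$. Put $y:=\hat q-\lambda\hat p$.
2. (*Scaling*): Compute $d^*:=\operatorname{Proj}_K(p-y)$, and put
$$L^*:=-y\cdot d^*,\qquad L:=\max\left\{L^*,\frac{\kappa|y|^2}{\kappa-1}\right\},\qquad B:=I-\frac{yy^{\mathrm T}}{L}.$$
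3. (*Direction*): If $L=L^*$, return $(B,d^*)$. Otherwise return $B$ and the maximizer of $Q_B$ over $K$.

The number $\tau$ exists and is unique because $\hat p\cdot\hat q\le0$ and $|\hat q|\le|\hat p|$. It is needed only to a fixed precision. The output is therefore rational, and the running time is polynomial. The eigenvalues of $B$ lie in $[1/\kappa,1]$.

### 3.2. Reduction to One Parameter

Suppose that the procedure passes Step 0. Multiplying $(p,q)$ by a positive number changes neither $B$ nor the ratio attained, so we assume $|\hat p|=1$. Define

$$\tilde q:=\hat q-\tau\hat p,\qquad c:=-\hat p\cdot\tilde q\in[0,1],\qquad D:=C+c>2.$$

Then $|\tilde q|=1$, and $q\cdot w\le\tilde q\cdot w$ for $w\in K^\circ$. Moreover,

$$y=\tilde q-C\hat p,\qquad y\cdot\hat p=-D,\qquad |y|^2=C^2+2Cc+1=D^2+1-c^2.\tag{5}$$

For $s\in\Re$, let

$$\psi(s):=|\operatorname{Proj}_K(p-sy)|=\operatorname{dist}(p-sy,K^\circ)=\max\{(p-sy)\cdot z\mid z\in K,\ |z|\le1\}.$$

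This function is convex, and $\psi(0)=1$. The choice $z=\hat p$ shows that $D$ is a subgradient at zero. Thus

$$\psi(s)\ge1+Ds,\qquad \psi(s')\ge\psi(s)+D(s'-s)\qquad(0\le s\le s').\tag{6}$$

Let $\nu$ be the maximum of $Q_B$ over $K$, and put

$$V(s):=\max_d\ \{2\gamma(d)-2s\,y\cdot d-|d|^2\}.$$

Since $(y\cdot d)^2/L=\max_s\{-2s\,y\cdot d-Ls^2\}$, we have

$$\operatorname{opt}(B)=\max_s\,\{V(s)-Ls^2\},\qquad \nu=\max_s\,\{\psi(s)^2-Ls^2\}.\tag{7}$$

**Lemma 2 (A Bound on Mixed Directions).** *For every $s\ge0$, both $V(s)$ and $V(-s)$ are at most $\psi(s)^2+(1-s)^2$.*

**Proof.** Under (1), the objective that defines $V(s)$ is

$$\left[2(p-sy)\cdot z-|z|^2\right]+\left[2(q-sy)\cdot w-|w|^2\right].$$

The first bracket is at most $\psi(s)^2$. The second is at most $(1-s)^2$, because

$$(q-sy)\cdot w\le(1-s)\,\tilde q\cdot w+sC\,\hat p\cdot w\le|1-s|\,|w|.$$

To bound $V(-s)$, put $v:=(\hat p+\tilde q)/2$, $h:=|\hat p-\tilde q|/2$, and $W:=|v+sy|$. Then

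$$\gamma(d)+s\,y\cdot d\le(v+sy)\cdot d+\tfrac12(\hat p-\tilde q)\cdot(z-w)\le(W+h)|d|.$$

Hence $V(-s)\le(W+h)^2$. By (6), it suffices to prove that

$$(W+h)^2\le(1+Ds)^2+(1-s)^2.\tag{8}$$

Let $\xi:=(1-c)/2\in[0,1/2]$. We have $|v|^2=\xi$, $h^2=1-\xi$, and $y\cdot v=-(C-1)\xi$, so that

$$W^2=\xi-2(C-1)\xi s+|y|^2s^2.$$

With $E:=D-1+(C-1)\xi>0$, and in view of (5), inequality (8) reads

$$2hW\le1+2Es+c^2s^2.$$

We compare squares. On the left,

$$4h^2W^2\le1-c^2+4(1-\xi)|y|^2s^2.$$

On the right, the inequalities $c^2+c^4s^4\ge2c^3s^2$ and $1+c^2s^2\ge2cs$ give

$$\begin{aligned}(1+2Es+c^2s^2)^2&\ge1-c^2+(2c^2+2c^3+8Ec+4E^2)s^2\\&=1-c^2+4\left[(E+c)^2-c^2\xi\right]s^2.\end{aligned}$$

Finally, $E+c=C+1+(C-5)\xi$ and $|y|^2=(C+1)^2-4C\xi$, whence

$$(E+c)^2-c^2\xi-(1-\xi)|y|^2=\xi\left[(3C^2-2C-10)+(C^2-14C+29)\xi-4\xi^2\right].$$

For $2.4\le C\le2.5$, the first parenthesis exceeds $2$ and the second is positive. As $4\xi^2\le1$, the expression is nonnegative. □

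### 3.3. The Guarantee

**Proposition 3 (Performance of the Procedure).** *The procedure of Table 1 returns a $\kappa$-admissible matrix and a direction with ratio*

$$1+\frac1\kappa\left(1-\frac{\kappa-1}{2\bar C}\right)_+^2.\tag{9}$$

*If $\kappa\ge2\bar C+1$ and the procedure passes Step 0, then $L=L^*$, and $d^*$ is a global solution of* (DF).

**Proof.** The exits in Step 0 are covered by §2.3. Otherwise, let

$$U(s):=\psi(s)^2+(1-s)^2-Ls^2.$$

By (7) and Lemma 2, $\operatorname{opt}(B)\le\sup_{s\ge0}U(s)$.

We have $|d^*|^2=(p-y)\cdot d^*$, $p\cdot d^*\le|d^*|$, and $|d^*|=\psi(1)\ge1+D$. It follows that

$$L\ge L^*\ge|d^*|(|d^*|-1)\ge D(D+1)\ge|y|^2+1.\tag{10}$$

Because $p-y-d^*\in K^\circ$, we also have $\psi(s)\le|d^*-(s-1)y|$. Expanding the square gives

$$U(s)\le U(1)-2(L-L^*)(s-1)-(L-|y|^2-1)(s-1)^2.\tag{11}$$

Further, $(y\cdot d^*)^2/L\ge-2y\cdot d^*-L$, so

$$\nu\ge Q_B(d^*)\ge|d^*|^2-L=U(1).$$

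If $L=L^*$, then (10) and (11) show that $\operatorname{opt}(B)\le U(1)\le Q_B(d^*)$. Thus $d^*$ is optimal.

Suppose instead that $L=\kappa|y|^2/(\kappa-1)>L^*$. Put $N:=L-D^2$, which exceeds $D$ by (10), and $s_0:=D/N\in(0,1)$. By (6) and (7),

$$\nu\ge(1+Ds_0)^2-Ls_0^2=L/N.\tag{12}$$

For $s\ge1$, (11) gives $U(s)\le\nu$. For $s_0\le s\le1$, (7) gives $U(s)\le\nu+(1-s_0)^2$. For $0\le s\le s_0$, (6) gives

$$\psi(s_0)^2-\psi(s)^2\ge D(s_0-s)\left[2+D(s+s_0)\right],$$

and hence $\psi(s)^2-Ls^2\le\nu-N(s_0-s)^2$. In this last range,

$$U(s)-\nu\le(1-s)^2-N(s_0-s)^2\le\frac{N}{N-1}(1-s_0)^2.$$

The final bound therefore holds for all $s\ge0$. Together with (12), it yields

$$\frac{\operatorname{opt}(B)}{\nu}\le1+\frac{(N-D)^2}{L(N-1)}.\tag{13}$$

Set $X:=(N-1)/L$ and $a:=(\kappa-1)/(2C\kappa)$. By (5), $X\le1-|y|^2/L=1/\kappa$. Since $C\ge\sigma$,

$$2C(D-1)-|y|^2=C^2-2C-1\ge0,$$

so $(D-1)/L\ge a$. Thus $0<(N-D)/L\le X-a$. The function $X\mapsto(X-a)^2/X$ increases for $X\ge a$. The last term in (13) is consequently at most $\kappa(1/\kappa-a)^2$, which proves (9). The present case requires $a<1/\kappa$, that is, $\kappa<2C+1$. This proves the last assertion. □

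## 4. A Family of Hard Networks

### 4.1. The Construction

Given nonempty sets $S_1,\dots,S_J\subseteq\{1,\dots,n\}$, a *hitting set* is a set that meets each $S_j$. We use the hardness of approximating set cover within any constant (Bellare et al. 1993), in the following form. For each fixed $\eta\in(0,1)$, it is NP-hard, given the sets and an integer $k\ge1$, to distinguish between these cases:

- *Yes*: some hitting set has at most $k$ elements.
- *No*: every hitting set has at least $k/\eta^2$ elements.

Take $1/\eta$ to be an integer, and put $N_0:=1+n+\sum_j|S_j|$ and $\ell:=N_0/\eta$.

The principal nodes are $u_0,\dots,u_J$, a node $b$, nodes $x_1,\dots,x_n$, and a node $v_{ji}$ for each $j$ and $i\in S_j$. One unit of demand travels from $u_0$ to $u_J$. An *arc* will mean a chain of links in series between principal nodes. The arcs are as follows.

| Type | Arcs | Links per arc |
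|---|---|---|
| trunk | $(u_0,b)$ | $\ell^{10}$ |
| gate | $(b,u_J)$ | $\ell^4$ |
| long | $(u_0,x_i)$, $(v_{ji},u_j)$ | $\ell^8$ |
| short | $(x_i,b)$, $(x_i,v_{ji})$, $(u_{j-1},v_{ji})$, $(u_{j-1},u_J)$ | $1$ |

The network is acyclic and has polynomial size. We distinguish the following routes.

- The *main route* is $R_0=(u_0,b,u_J)$.
- The *bypasses* are $R_i=(u_0,x_i,b,u_J)$, $i=1,\dots,n$.
- A *selecting route* has the form $(u_0,v_{1i_1},u_1,\dots,v_{Ji_J},u_J)$. Its indices $i_1,\dots,i_J$ form a hitting set.
- The family $\mathcal T$ of $N_0$ *test routes* consists of the bypasses, the route $(u_0,u_J)$, and the routes $(u_0,x_i,v_{ji},u_j,u_J)$, with the last arc omitted when $j=J$.

Every route that is neither main nor selecting uses a *side arc*, by which we mean an arc $(u_0,x_i)$ or $(u_{j-1},u_J)$.

Let $\chi(\cdot)$ denote link incidence vectors, and let $K$ be the convex cone generated by the vectors $\chi(R)-\chi(R_0)$, where $R$ ranges over all routes. For a link vector $w$, let the *toll* $T$ of an arc or route be minus the sum of $w$ over its links. Put $\Delta(R):=T(R)-T(R_0)$. Then

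$$K^\circ=\{w\mid\Delta(R)\ge0\text{ for all routes }R\}.$$

Define two orthonormal vectors and their sum by

$$e:=-\ell^{-5}\chi(\text{trunk}),\qquad e':=-\ell^{-2}\chi(\text{gate}),\qquad g:=e+e'.$$

Writing $z_a$ for the entry of $z$ on the first link of arc $a$, we define $p$ and $q$ through the linear forms

$$p\cdot z:=e\cdot z-\frac{\ell^5}{\eta}\sum_{\text{side arcs }a}z_a,\tag{14}$$

$$q\cdot w:=e'\cdot w-\frac{\eta}{k\ell^2}\sum_{i=1}^n\Delta(R_i)-\frac1{\ell^3}\sum_{R\in\mathcal T}\Delta(R).\tag{15}$$

### 4.2. Realization as a Traffic Management Model

Number all nodes, including those inside arcs, in topological order. For each link, let the entry of $t^0$ be twice the difference between the numbers of its head and its tail, minus its entry in $\chi(R_0)$. Then $t^0\ge1$. Use no design variables, and take

$$t(f):=t^0+f,\qquad \varphi(\beta,f):=\tfrac12|\beta+q|^2+\tfrac12|f-\chi(R_0)-p+q|^2.\tag{16}$$

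At $f=\chi(R_0)$ all routes have the same cost. This flow is therefore the untolled equilibrium, and the critical cone at $\hat f:=f-t(f)$ is $K$. Formula (2) returns the vectors $p$ and $q$ of (14) and (15). Our instance is thus the first subproblem that the algorithm meets when it starts from zero tolls.

### 4.3. Properties of the Construction

The next lemma shows that the gains along $e$ and $e'$ can be combined in the Yes case but not in the No case. Its $O(\cdot)$ constants are absolute.

**Lemma 4 (Compatibility of the Two Gains).** *There is an absolute constant $c_0$ such that the following holds whenever $|d|\le1$ and $\gamma(d)\ge0$.*

(a) $\gamma(d)\le g\cdot d+O(\eta)$.

(b) *In the No case, $\min\{e\cdot d,\ e'\cdot d\}\le c_0\eta$.*

(c) *In the Yes case, for every $x=d+se+s'e'$ with $s,s'\in[0,1]$, there is a vector $d'$ with $|d'-x|=O(\eta)$ and $\gamma(d')\ge g\cdot x-O(\eta)$.*

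**Proof.** Decompose $d=z+w$ as in (1), so that $|z|,|w|\le1$. Write

$$z=\sum_{R\ne R_0}h_R\,(\chi(R)-\chi(R_0)),\qquad h_R\ge0.$$

Put $\alpha:=e\cdot z$ and $\alpha':=e'\cdot w$. Only $R_0$ uses the trunk, so $\alpha=\ell^5\sum_Rh_R\in[0,1]$. There are $O(N_0\ell^8)$ links outside the trunk. Hence

$$|z-\alpha e|=O(\alpha\sqrt{N_0}/\ell)=O(\eta).\tag{17}$$

The three terms subtracted in (14) and (15) are nonnegative. Thus $\gamma(d)\le\alpha+\alpha'\le2$. Since $\gamma(d)\ge0$, each of the three terms is at most $2$.

In particular, $0\le\Delta(R)\le2\ell^3$ for every test route. We have $|T|\le1$ on short arcs and $T(\text{gate})=\ell^2\alpha'$. The test route $(u_0,u_J)$ now gives $T(\text{trunk})=O(\ell^3)$. The bypasses give the same bound for the arcs $(u_0,x_i)$, and the remaining test routes give it for the arcs $(v_{ji},u_j)$. So

$$T=O(\ell^3)\quad\text{on the trunk and on all long arcs}.\tag{18}$$

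Consequently $e\cdot w=O(\ell^{-2})$. With (17), we obtain

$$e\cdot d=\alpha+O(\eta),\qquad e'\cdot d=\alpha'+O(\eta),\tag{19}$$

and (a) follows.

For (b), suppose first that no selecting route has $h_R>0$. The term subtracted in (14) is then at least $\alpha/\eta$, so $\alpha\le2\eta$.

Otherwise, let $\bar R$ be a selecting route with $h_{\bar R}>0$. From $0=z\cdot w=-\sum_Rh_R\Delta(R)$ we get $\Delta(\bar R)=0$. Suppose that $\bar R$ passes through $v_{ji}$. Let $R'$ follow $(u_0,x_i,v_{ji})$ and then continue along $\bar R$. Let $R''$ follow $\bar R$ up to $u_{j-1}$ and then take $(u_{j-1},u_J)$. In the expression

$$\Delta(R_i)+\Delta(\bar R)-\Delta(R')-\Delta(R''),$$

all tolls cancel except $+T(\text{gate})$ and those of four short arcs. Since $\Delta(R'),\Delta(R'')\ge0$, it follows that

$$\Delta(R_i)\ge\ell^2\alpha'-4.$$

In the No case, this holds for at least $k/\eta^2$ distinct indices $i$. The first term subtracted in (15) is at most $2$, so $\alpha'\le2\eta+4/\ell^2$. In either situation, (19) gives (b).

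For (c), let $H$ be a hitting set with $|H|\le k$, and let $\bar R$ be a selecting route whose indices lie in $H$. Put

$$z':=(\alpha+s)\ell^{-5}(\chi(\bar R)-\chi(R_0)).$$

Then $p\cdot z'=\alpha+s$. The estimate (17), applied to both $z$ and $z'$, gives $|z'-z-se|=O(\eta)$.

Let $\theta:=\alpha'+s'\in[-1,2]$. We obtain $w'$ from $w+s'e'$ by changing only the trunk and the long arcs. The gate thus has toll $\ell^2\theta$, and the short arcs keep their tolls. Define node potentials by

$$\pi(u_j)=0\ \ (j<J),\qquad \pi(u_J)=-1,\qquad \pi(b)=-1-\ell^2\theta,$$

$$\pi(v_{ji})=\begin{cases}T(u_{j-1},v_{ji}),&v_{ji}\in\bar R,\\-3\ell^2,&\text{otherwise},\end{cases}\qquad \pi(x_i)=\begin{cases}\max\{2,-\ell^2\theta\},&i\in H,\\-\ell^2\theta,&\text{otherwise}.\end{cases}$$

On the trunk and on each long arc, set the toll to $\pi(\text{head})-\pi(\text{tail})$, spreading the change equally over the links of the arc. By (18), each change has size $O(\ell^3)$, and it is spread over at least $\ell^8$ links. Hence

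$$|w'-w-s'e'|=O(\sqrt{N_0}/\ell)=O(\eta).$$

Consider the reduced tolls $T+\pi(\text{tail})-\pi(\text{head})$ under $w'$. They vanish on the trunk, the gate, the long arcs, and all of $\bar R$. On each short arc, the bounds $|T|\le1$ and $\theta\le2$ show that the reduced toll is nonnegative and $O(\ell^2)$. For every route $R$, the quantity $\Delta(R)$ is the sum of the reduced tolls along $R$. Therefore $w'\in K^\circ$ and $z'\cdot w'=0$.

On the bypass $R_i$, only the arc $(x_i,b)$ contributes. This gives $\Delta(R_i)\le2$ for $i\notin H$, and $\Delta(R_i)\le2\ell^2+4$ for $i\in H$. Each test route has at most four arcs. Thus

$$q\cdot w'\ge\theta-\frac{\eta}{k\ell^2}(2k\ell^2+4n)-O(N_0/\ell)=\theta-O(\eta).$$

By the uniqueness in (1), the vector $d':=z'+w'$ has $\gamma(d')=p\cdot z'+q\cdot w'$. Part (c) now follows from (19). □

## 5. The Complexity of Direction Finding

### 5.1. A Geometric Property

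In the networks of §4, the gain is nearly the linear form $g\cdot d$. A direction that does not combine the two gains makes an angle of about $45^\circ$ or more with $g$. The constant $\kappa^*=\cot^2(\pi/8)$ is the conditioning needed to make such a direction optimal.

**Lemma 5 (Improvement Along a Segment).** *Let $I\preceq B\preceq\kappa I$ with $\kappa<\kappa^*$. Let $e,e'$ be orthonormal, and suppose that $(e+e')\cdot x=1$ and $e'\cdot x\le0$. Then some $u$ on the segment $[x,e']$ satisfies $\Gamma(\kappa)\|u\|_B^2\le\|x\|_B^2$.*

**Proof.** Write $x=x_\perp-ae'$ with $a\ge0$ and $x_\perp\perp e'$. Then $|x_\perp|\ge e\cdot x=1+a$. The angle between $x$ and $v:=x-e'=x_\perp-(1+a)e'$ is therefore at most $\pi/4$. For their Euclidean normalizations $\bar x$ and $\bar v$,

$$\mu:=\frac{\|\bar x-\bar v\|_B^2}{\|\bar x+\bar v\|_B^2}\le\kappa\tan^2\frac\pi8=\frac{\kappa}{\kappa^*}<1.$$

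It follows that $\bar x^{\mathrm T}B\bar v>0$, and that

$$\frac{\bar x^{\mathrm T}B\bar v}{\|\bar x\|_B\|\bar v\|_B}\ge\frac{2\bar x^{\mathrm T}B\bar v}{\|\bar x\|_B^2+\|\bar v\|_B^2}=\frac{1-\mu}{1+\mu}\ge\frac{\kappa^*-\kappa}{\kappa^*+\kappa}.$$

Hence $\lambda\mapsto\|x-\lambda v\|_B^2$ has a positive minimizer, and its minimum is at most $\|x\|_B^2/\Gamma(\kappa)$. If the minimizer is at most $1$, we are done. Otherwise $v^{\mathrm T}Be'>0$, and since $|v|\ge1$,

$$\|x\|_B^2\ge\|e'\|_B^2+\|v\|_B^2\ge(1+1/\kappa)\|e'\|_B^2.$$

The identity $(\kappa^*-1)^2=4\kappa^*$ implies $\Gamma(\kappa)\le1+1/\kappa$, so we may take $u=e'$. □

### 5.2. Complexity Theorem

**Theorem 6 (Complexity of Direction Finding).** *Fix a rational $\kappa\ge1$, and consider* (DF) *for the fixed-demand, link-flow model. In the negative statements, assume that* P $\ne$ NP.

(a) *If $\kappa>3+2\sqrt2$, then a $\kappa$-admissible matrix and a global solution of* (DF) *for it can be computed in polynomial time, using three projections onto $K$ or $K^\circ$.*

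(b) *If $\kappa<3+2\sqrt2$, then for each fixed $\varepsilon>0$, a $\kappa$-admissible matrix and a direction with ratio $\Gamma(\kappa)+\varepsilon$ can be computed in polynomial time. No polynomial algorithm that chooses a $\kappa$-admissible matrix guarantees a fixed ratio $r<\Gamma(\kappa)$.*

(c) *If a $\kappa$-admissible matrix is part of the input, then ratio $1+\kappa$ is attainable in polynomial time, and no fixed ratio $r<1+\kappa$ is.*

(d) *No polynomial algorithm that chooses a diagonal $\kappa$-admissible matrix guarantees a fixed ratio $r<1+1/\kappa$.*

*The negative statements hold at the untolled equilibrium of acyclic networks with one OD pair, costs $t_a(f)=t_a^0+f_a$ with $t_a^0>0$, and a quadratic objective $\varphi$ whose Hessian is the identity.*

**Proof.** Part (a) is Proposition 3 with $\bar C=\min\{5/2,(\kappa-1)/2\}$. For $\kappa<\kappa^*$, the bound (9) tends to

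$$1+\frac{(\kappa^*-\kappa)^2}{4\kappa\kappa^*}=\Gamma(\kappa)$$

as $\bar C\downarrow\sigma$. This gives the positive part of (b). The positive part of (c) is Proposition 1.

For the negative statements we use the networks of §4, with $\eta$ small in terms of $\kappa$ and $r$. Implicit constants may now depend on $\kappa$. In the analysis we scale $B$ so that $I\preceq B\preceq\kappa I$, and we write $\omega:=\sqrt{\operatorname{opt}(B)}$.

By Lemma 4(a), $\omega=O(1)$. By (3), $\gamma(d')\le\omega\|d'\|_B$ for every $d'$. In the Yes case, therefore,

$$g\cdot x\le\omega\|x\|_B+O(\eta)\quad\text{for every }x\text{ as in Lemma 4(c)}.\tag{20}$$

The same inequality holds for bounded positive multiples of these vectors. Taking $d=0$ and $x=e$ gives $\omega\ge\kappa^{-1/2}-O(\eta)$.

*Part (c).* Prescribe $B:=\kappa I-\frac{\kappa-1}{2}gg^{\mathrm T}$. In the Yes case, (20) with $x=g$ gives $\operatorname{opt}(B)\ge2-O(\eta)$.

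In the No case, let $|d|=1$ and $\gamma(d)\ge0$. By Lemma 4(a) and (b), both $g\cdot d$ and $|(e-e')\cdot d|$ are at least $\gamma(d)-O(\eta)$. Hence

$$\|d\|_B^2\ge\tfrac12(g\cdot d)^2+\tfrac\kappa2\left((e-e')\cdot d\right)^2\ge\tfrac{1+\kappa}{2}\gamma(d)^2-O(\eta).$$

As $\|d\|_B\ge1$, we obtain $\operatorname{opt}(B)\le2/(1+\kappa)+O(\eta)$. For small $\eta$, the value of a direction with ratio $r<1+\kappa$ thus separates the two cases.

*A test for parts (b) and (d).* Suppose that an algorithm returns $(B,d)$ with ratio $r$. We accept if

$$\gamma(d)>0\quad\text{and}\quad\min\{e\cdot d,\ e'\cdot d\}>c_0\eta|d|.$$

With $c_0$ rational, this test takes polynomial time. By Lemma 4(b), it rejects every No instance. It remains to show that it accepts every Yes instance.

Suppose that a Yes instance is rejected. Since $\omega>0$, we have $\gamma(d)>0$. The ratio guarantee and the inequality $Q_B(d)\le\gamma(d)^2/\|d\|_B^2$ give

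$$\omega\|d\|_B\le\sqrt r\,\gamma(d).\tag{21}$$

This relation is unaffected by scaling $B$ or $d$, so we take $|d|=1$. One of $e\cdot d$ and $e'\cdot d$ is at most $c_0\eta$. Lemma 4 is symmetric in $e$ and $e'$, so we may assume that $e'\cdot d\le c_0\eta$.

*Part (b).* Let $x_0:=d-(e'\cdot d)_+e'$, so that $|x_0-d|=O(\eta)$. By Lemma 4(a), $g\cdot x_0\ge\gamma(d)-O(\eta)$. By (21), this is bounded below by a positive constant for small $\eta$. The vector $x:=x_0/(g\cdot x_0)$ satisfies the hypotheses of Lemma 5, and (21) gives

$$\omega\|x\|_B\le\sqrt r+O(\eta).$$

Let $u\in[x,e']$ be supplied by Lemma 5. Then $g\cdot u=1$, and $u$ is within $O(\eta)$ of a bounded nonnegative combination of $d$ and $e'$. By (20),

$$1\le\omega\|u\|_B+O(\eta)\le\sqrt{r/\Gamma(\kappa)}+O(\eta).$$

This is impossible if $r<\Gamma(\kappa)$ and $\eta$ is small.

*Part (d).* Let $\mu:=e^{\mathrm T}B^{-1}e$ and $\mu':=e'^{\mathrm T}B^{-1}e'$, both of which lie in $[1/\kappa,1]$. We have

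$$\gamma(d)\le e\cdot d+O(\eta)\le\sqrt\mu\,\|d\|_B+O(\eta),$$

so (21) gives $\omega^2\le r\mu+O(\eta)$.

Since $B$ is diagonal, $B^{-1}g=d_0+\mu e+\mu'e'$, where $|d_0|\le\sqrt2$ and $d_0$ sums to zero over every arc. Thus $d_0\in K^\circ$ and $\gamma(d_0)=0$. Applying (20) to $\frac12B^{-1}g$ yields

$$\omega^2\ge\mu+\mu'-O(\eta)\ge(1+1/\kappa)\mu-O(\eta).$$

The two bounds on $\omega^2$ conflict if $r<1+1/\kappa$ and $\eta$ is small. □

By (3), the case $\kappa=1$ also concerns Euclidean steepest descent in $\hat f$. The steepest rate of decrease of $\Phi$ can be approximated within $\sqrt2$ in polynomial time, and within no smaller constant unless P = NP.

### 5.3. Comparison with Previous Work

Nonconvex direction-finding problems occur in Pang et al. (1991), in the steepest descent method of Savard and Gauvin (1994), and in PR. Recent methods for complementarity constraints lessen their cost in several ways. Kirches et al. (2022) treat bound constraints, for which the subproblem separates. Nurkanović and Leyffer (2025) need a global solution only to certify stationarity, and otherwise accept an improving point. Hu et al. (2026) select branches at random. We are not aware of an earlier result that obtains an exact global solution through the choice of scaling, or of a lower bound that covers all such choices.

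Vicente et al. (1994) proved that checking local optimality in bilevel programming is NP-hard. That obstacle is absent from (DF), where two projections decide whether a descent direction exists. This last fact is known: it follows from the formula $K^\circ\times K$ for the regular normal cone to the graph of $N_F$ (Dontchev and Rockafellar 1996). Searching separately along feasible and normal directions also appears in the normal map method of Ferris and Ralph (1995). Theorem 6 measures what such pure directions lose, and shows when the loss can be removed.

Several of our tools are borrowed. The angle estimates in Proposition 1 and Lemma 5 are forms of Wielandt's inequality (see Bauer and Householder 1960). The treatment of a rank-one term through a scalar parameter in (7) is standard in low-rank nonconvex programming (see Vavasis 1992). Encoding a covering problem by a layered route is familiar from labeled path problems (see Hassin et al. 2007).

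## 6. Extensions and Further Research

### 6.1. Route Flows and Side Constraints

The inequalities in Propositions 1 and 3 use only that $K$ is a closed convex cone. The positive parts of Theorem 6 therefore remain valid under explicitly given linear side constraints in the equilibrium problem. They also hold for the route-flow model of PR, in time polynomial in the number of listed routes. They require no monotonicity of the travel costs.

### 6.2. The Implicit Approach

For the costs (16), the Minty substitution reduces to $\beta=-\hat f-t^0$. On these instances $\Phi$ coincides, up to an isometry, with the implicit objective $\beta\mapsto\varphi(\beta,f(\beta))$. The lower bounds thus apply equally when the method of Pang et al. (1991) is used on the implicit objective.

### 6.3. Further Research

Take $\kappa=6$ and $\bar C=5/2$, and use the identity for the block in $\rho$. Table 1 then implements the direction-finding step of PR exactly, and its matrices satisfy their eigenvalue condition (30). This does not remove their differentiability assumption at limit points, and it gives no bound on the number of iterations. The matrices carry no information about the curvature of $\varphi$, and their practical effect remains to be tested.

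Our lower bounds use many tied routes that share links, as well as long chains of links. They do not cover the route-flow model, where the feasible set is a product of simplices. The conditioning threshold for that model is at most $3+2\sqrt2$, and we leave its value open.
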